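\documentclass[a4paper,reqno,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,framed}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\innp}[1]{\langle#1\rangle}
\newcommand{\fopt}{f_{\rm opt}}
\newcommand{\xopt}{x_{\rm opt}}
\newcommand{\bx}{\bar x}

\title{Derivative-Free CoMirror Algorithms\\ without Convex Constraint Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study $\min\{f(x):g(x)\le0,\ x\in X\}$ in $\RR^m$ when a black box returns the values of lower-$\mathcal C^2$ representations of $f$ and $g$. For convex $f$ and $g$, Bauschke, Hare and Moursi proved the rate $O(1/\sqrt n)$. They asked what happens if the feasible set is convex but $g$ is not. We answer this question. Given a ball in the feasible set, and assuming that active constraint gradients do not vanish, we obtain the optimal rate $O(1/n^2)$ with a deterministic algorithm that samples only feasible points. If gradients may vanish, the number of samples needed for accuracy $\eps$ in high dimension is, up to logarithms, $m/\eps$ when each piece of $g$ defines a convex set, and $m/\eps^2$ when only the intersection is convex. Without the ball, it is exponential in $m$.
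\end{abstract}

\section{Introduction}

This paper concerns derivative-free methods for the problem
\begin{equation}\label{P}
(P):\quad \fopt=\min\{f(x):x\in C\},\qquad C=\{x\in X:g(x)\le0\},
\end{equation}
where $X\subseteq\RR^m$ is compact and convex. The functions $f=\max_tf_t$ and $g=\max_tg_t$ are maxima of smooth \emph{pieces}. A \emph{sample} at a point returns the values of the pieces there. An \emph{$\eps$-solution} is a point $x\in X$ with $f(x)\le\fopt+\eps$ and $g(x)\le\eps$.

Bauschke, Hare and Moursi \cite{BHM} combined linear interpolation with the CoMirror algorithm of \cite{BBGT}. For convex $f$ and $g$, their main result \cite[Theorem~4.3]{BHM} is an $O(1/\sqrt n)$ estimate after $n$ iterations, which gives an $\eps$-solution from $O(\eps^{-2})$ iterations of $m+1$ samples. Their paper ends by asking about convergence when $C$ is convex but $g$ is not.

Faster methods are known when every piece is convex. Davar and Grapiglia \cite{DG} solve minimax problems with $O(m/\eps)$ samples. Accelerated methods for smooth convex constraints \cite{Nes,ZL,DLL} use $O(\eps^{-1/2})$ gradients, up to a factor that depends on a multiplier or is logarithmic in $1/\eps$. A stochastic gradient-free version appears in \cite{AGD}. These methods may evaluate infeasible points. Like accelerated prox-linear methods \cite{DP}, they owe their speed to linearizations being global minorants. That property can fail in \eqref{P} even for convex $f$ and $g$, since a convex function may have nonconvex pieces. Among feasible methods, the one in \cite{BDL} uses $O(1/\eps)$ gradients for convex constraints, and the derivative-free one in \cite{Guo} finds approximate KKT points.

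Convex sets with nonconvex descriptions were studied by Lasserre \cite{Las}. He showed that the KKT conditions characterize optimality if Slater's condition holds and active constraint gradients do not vanish. Gauge methods can be accelerated when the individual sets are smooth and convex and their gauges are available \cite{LG}. For a general convex body, membership tests yield separating hyperplanes \cite{LSV}, and hence methods with about $m/\eps^2$ samples; see also \cite{Mha}.

Our main result, Theorem~\ref{t:main}, gives the rate $O(1/n^2)$ under Lasserre's condition. It needs no convexity of $g$ or of any piece, and every sample is feasible. Under the original hypotheses of \cite{BHM}, with no constraint qualification, the same complexity holds up to a logarithm (Corollary~\ref{c:convex}).

We also determine what happens when Lasserre's condition fails. The table gives the orders of the numbers of samples for convex $f$ and convex $C$, with fixed problem constants and small $\eps\ge m^{-1/2}$. The first three rows assume that a ball in $C$ is known.

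\begin{center}
\begin{tabular}{lll}
\hline\hline
Description of $C$ & Upper bound & Lower bound\\
\hline
active gradients are nonzero & $m\eps^{-1/2}$ & $m\eps^{-1/2}$ \ \cite{Wu,Dorn}\\
each piece defines a convex set & $m\eps^{-1}\log m$ & $m\eps^{-1}/\log(1/\eps)$\\
no further condition & $m\eps^{-2}\log m$ & $m\eps^{-2}/\log(1/\eps)$\\
only a feasible point is known & & $e^{cm}$\\
\hline
\end{tabular}
\end{center}

The upper bounds in the second and third rows are randomized, and the one in the third row is essentially known. To our knowledge, the first two upper bounds and the separation between the second and third rows are new.

Section~\ref{s:2} collects three elementary tools. Section~\ref{s:3} states the assumptions and constructs the approximate subgradient on which our upper bounds rest. Section~\ref{s:4} presents and analyses the algorithms. Section~\ref{s:5} contains the lower bounds, and Section~\ref{s:6} lists what remains open.

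\section{Auxiliary Results}\label{s:2}

We write $|\cdot|$ for the Euclidean norm, $B(x;r)$ for a closed ball, and $P_X$ for the projection onto $X$. The set $X$ has diameter $\Omega>0$ and lies in an open convex set $O$. Constants hidden in $O_k(\cdot)$ depend only on $k$.

\subsection*{Representations and Linear Interpolation}

A \emph{representation} of $h:O\to\RR$ is a formula $h=\max_{t\in T}h_t$, where $T$ is compact and $h_t(x)$ and $\nabla h_t(x)$ are continuous in $(t,x)$. It has \emph{curvature} $K>0$ if every $\nabla h_t$ is $K$-Lipschitz on $X$. Every lower-$\mathcal C^2$ representation has this property for some $K$. If $h$ is convex and $h_t(x)=h(x)$, then $\nabla h_t(x)\in\partial h(x)$; see \cite[Section~2]{BHM}.

\begin{lem}\label{l:int}
Let $B(x_0;r)\subseteq X$, $y\in X$ and $\nu>0$. From $m+2$ samples in the convex hull of $y$ and $B(x_0;r)$, one obtains the values $h_t(y)$ and vectors $J_t$, continuous in $t$, with $|J_t-\nabla h_t(y)|\le K\nu$. Consequently
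\begin{equation}\label{e:model}
|h_t(u)-h_t(y)-\innp{J_t,u-y}|\le K\nu|u-y|+\tfrac K2|u-y|^2\qquad(u\in X).
\end{equation}
\end{lem}

\begin{proof}
Sample at $y$ and at $y'=y+s(x_0-y)$, and take forward coordinate differences at $y'$ with step $sr$. The error is at most $Ks(\Omega+r\sqrt m/2)$, which is below $K\nu$ for small $s>0$. Taylor's formula gives \eqref{e:model}.
\end{proof}

We call this \emph{interpolating at $y$ with precision $\nu$}.

\subsection*{Projected Steps}

\begin{lem}\label{l:step}
Let $z,u\in X$ and $\rho>0$. If a possibly random vector $d$ satisfies $\EE|d|^2\le1$ and $\innp{\EE d,z-u}\ge\rho$, then $\EE|P_X(z-\rho d)-u|^2\le|z-u|^2-\rho^2$.
\end{lem}

\begin{proof}
Use that $P_X$ is nonexpansive and expand $|z-\rho d-u|^2$.
\end{proof}

\subsection*{Conditioned Gaussian Vectors}

\begin{lem}\label{l:gauss}
Let $w$ have the law $\mathcal N(0,I/\ell)$ conditioned on a convex set of positive measure. For every vector $\lambda$ and every event $A$ of probability $p>0$,
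\[
\EE\, e^{\innp{\lambda,w-\EE w}}\le e^{|\lambda|^2/(2\ell)},\qquad
|\EE[w\mid A]-\EE w|^2\le\frac2\ell\ln\frac1p .
\]
\end{lem}

\begin{proof}
By the Brascamp--Lieb inequality \cite{BL}, a Gaussian with covariance $I/\ell$, conditioned on a convex set, has covariance at most $I/\ell$. This applies to every exponential tilt of $w$. Hence the logarithmic moment generating function has Hessian at most $I/\ell$, which gives the first bound. Jensen's inequality then yields $\innp{\lambda,\EE[w\mid A]-\EE w}\le\ln(1/p)+|\lambda|^2/(2\ell)$. Optimize over $\lambda$.
\end{proof}

\section{Functional Constraints and Assumptions}\label{s:3}

Our standing assumptions on \eqref{P} are as follows.
\begin{description}
\item[A1] $f$ is convex on $O$, its subgradients on $X$ have norm at most $L>0$, and $C$ is convex.
\item[A2] A ball $B(x_0;r)\subseteq C$ is known.
\item[A3] We can sample representations of $f$ and $g$, with curvatures $K_f$ and $K_g$.
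\end{description}
We fix a minimizer $\xopt$. Two further conditions will be used separately.
\begin{description}
\item[R] (regularity) For some $\gamma>0$, we have $g(x+s(x_0-x))\le-s\gamma$ for all $x\in C$ and $s\in[0,1]$.
\item[S] (separate convexity) Each set $\{x\in X:g_t(x)\le0\}$ is convex.
\end{description}
If $g$ is convex and $g(x_0)<0$, then \textbf R holds with $\gamma=-g(x_0)$. In general, \textbf R is a quantitative form of the nondegeneracy condition of \cite{Las}.

\begin{prop}\label{p:R}
Under \textbf{A1}--\textbf{A3}, condition \textbf R holds if and only if $\nabla g_t(x)\ne0$ whenever $x\in C$ and $g_t(x)=0$.
\end{prop}

\begin{proof}
If \textbf R holds, then $\innp{\nabla g_t(x),x_0-x}\le-\gamma$ for all such $t$ and $x$.

If \textbf R fails, there are $t_i$, $x_i\in C$ and $s_i\in(0,1]$ with $g_{t_i}(x_i+s_i(x_0-x_i))>-s_i/i$. Let $(t,x,s)$ be a cluster point and put $y=x+s(x_0-x)\in C$. Then $g_t(y)=0$, so $y$ maximizes $g_t$ on $C$. If $s>0$, then $y$ is interior to $C$, and $\nabla g_t(y)=0$. If $s=0$, then $g_{t_i}(x_i)\le0$ and Taylor's formula give $\innp{\nabla g_t(y),x_0-y}\ge0$. On the other hand, $\innp{\nabla g_t(y),u-y}\le0$ for all $u\in B(x_0;r)$ by maximality. Again $\nabla g_t(y)=0$.
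\end{proof}

For example, Test Problem~3 of \cite{BHM}, which has the nonconvex piece $1-x_1x_2$, satisfies \textbf R. Under \textbf R we set
\begin{equation}\label{e:H}
\chi=K_g\Omega^2/\gamma,\qquad H=K_f+\chi L/\Omega,
\end{equation}
and we increase $K_g$ if necessary so that $\chi\ge1$.

For $v\in C$, $\zeta\in(0,1]$ and $u\in X$, define the magnified functions
\[
f_v^\zeta(u)=f(v)+\frac{f(v+\zeta(u-v))-f(v)}{\zeta},\qquad
g_v^\zeta(u)=\frac{g(v+\zeta(u-v))}{\zeta}.
\]
The function $f_v^\zeta$ is $L$-Lipschitz, and \textbf{A1} gives
\begin{equation}\label{e:blow}
f_v^\zeta(u)\le f(u)\quad\text{and}\quad g_v^\zeta(u)\le0\qquad(u\in C).
\end{equation}
Given gradient estimates $J_t$, we obtain \emph{models} $F_v^\zeta$ and $G_v^\zeta$ of these functions by replacing each piece $h_t(v+\zeta(u-v))$ with $h_t(v)+\zeta\innp{J_t,u-v}$. For instance,
\[
G_v^\zeta(u)=\max_t\big\{g_t(v)/\zeta+\innp{J_t,u-v}\big\}.
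\]
The models are convex. Once the $J_t$ are fixed, building them at a new point $v$ costs one sample.

For small $\zeta$, accurate models are nearly valid on all of $C$, by \eqref{e:blow}. However, they see only the pieces that are almost exactly active at $v$, so $v$ must be placed very precisely. The next theorem places it by updating values while keeping the gradient estimates fixed. This device resembles the second-order corrections of \cite{Fle}.

\begin{thm}\label{t:local}
Suppose that \textbf{A1}--\textbf{A3} and \textbf R hold. Let $k\ge1$ be an integer and $b=34+33k$. Let $\bx\in C$ and $0<\varrho\le\min\{R,\Omega/(16\chi)\}$. With $O(m+k(2R/\varrho)^{2/k})$ samples, all in $C$, one can compute $v\in C\cap B(\bx;\varrho)$ and $e\in\RR^m$ such that
\begin{equation}\label{e:cut}
f(u)\ge f(v)-bH\varrho^2+\varrho|e|+\innp{e,u-\bx}\qquad\text{for all }u\in C\cap B(\bx;R).
\end{equation}
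If there is no functional constraint, so that $C=X$, this holds with $H=K_f$ for all $0<\varrho\le R$.
\end{thm}

\begin{proof}
Put $Y=X\cap B(\bx;\varrho)$, $\eta=H\varrho^2$, $\eta_f=K_f\varrho^2$ and $\eta_g=K_g\varrho^2$. Interpolate at $\bx$ with precision $\varrho$. Throughout $Y$, the estimates differ from the true gradients by at most $2K_f\varrho$ and $2K_g\varrho$, respectively. Hence, for $v\in C\cap Y$ and every $\zeta\in(0,1]$,
\begin{equation}\label{e:frozen}
|F_v^\zeta-f_v^\zeta|\le4\eta_f\quad\text{and}\quad|G_v^\zeta-g_v^\zeta|\le4\eta_g\qquad\text{on }Y.
\end{equation}

\emph{Step 1: feasible moves.} A \emph{$\zeta$-move} from $v\in C\cap Y$ computes
\[
u^+\in\operatorname{argmin}\{F_v^\zeta(u):u\in Y,\ G_v^\zeta(u)\le-4\eta_g\}
\]
and samples $v^+=v+\zeta(u^+-v)$. By \eqref{e:frozen}, $v^+\in C\cap Y$. Call $u\in Y$ \emph{admissible} for $(v,\zeta)$ if $g_v^\zeta(u)\le8\eta_g$. The point $v$ is admissible. We claim that the move is well defined and that
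\begin{equation}\label{e:move}
f_v^\zeta(u^+)\le f_v^\zeta(u)+32\eta\qquad\text{for all admissible }u.
\end{equation}
Let $u_0=\bx+(\varrho/\Omega)(x_0-\bx)\in Y$. Since every $g_t(v)\le0$, condition \textbf R gives
\[
G_v^\zeta(u_0)\le G_v^1(u_0)\le4\eta_g-\gamma\varrho/\Omega .
\]
Let $\kappa=16\chi\varrho/\Omega\le1$, so that $\kappa\gamma\varrho/\Omega=16\eta_g$. For admissible $u$, the point $\tilde u=(1-\kappa)u+\kappa u_0$ satisfies $G_v^\zeta(\tilde u)\le12\eta_g-16\eta_g$. It therefore competes in the definition of $u^+$, and
\[
f_v^\zeta(u^+)\le f_v^\zeta(\tilde u)+8\eta_f\le f_v^\zeta(u)+2L\kappa\varrho+8\eta_f\le f_v^\zeta(u)+32\eta .
\]

\emph{Step 2: passing to smaller scales.} Call $v\in C\cap Y$ \emph{$(\zeta,a)$-stable} if $f_v^\zeta(u)\ge f(v)-a\eta$ for every $u$ admissible for $(v,\zeta)$. Since $f_v^1=f$ and $g_v^1=g$ for every $v$, a $1$-move from $\bx$ produces a $(1,32)$-stable point.

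Let $v$ be $(\zeta,a)$-stable and let $\zeta'<\zeta$. Starting at $v$, accept $\zeta'$-moves for as long as each lowers $f$ by at least $(a+1)\zeta'\eta$. By \eqref{e:move}, the point from which a move is first rejected is $(\zeta',a+33)$-stable.

We bound the number $i$ of accepted moves. They lead to a point $w=v+s(u-v)\in C$ with $u\in Y$ and $s=1-(1-\zeta')^i\le i\zeta'$.
\begin{itemize}
\item If $s\ge\zeta$, then $v+\zeta(u-v)\in C$, so $u$ is admissible for $(v,\zeta)$. Stability and convexity of $f$ give $f(w)\ge f(v)-as\eta$.
\item If $s<\zeta$, then $v+(s/\zeta)(u-v)$ is admissible, and $f(w)\ge f(v)-a\zeta\eta$.
\end{itemize}
Thus $(a+1)i\zeta'\le a\max\{\zeta,i\zeta'\}$, which forces $i\le\zeta/\zeta'$.

Apply this procedure $k$ times, with the ratio $\zeta/\zeta'=(2R/\varrho)^{2/k}$. We obtain a point $v$ that is $(\zeta,b-2)$-stable for $\zeta=\varrho^2/(4R^2)$.

\emph{Step 3: the vector $e$.} Interpolate at $v$ with precision $\zeta R$, and rebuild $F_v^\zeta$ and $G_v^\zeta$ from the new estimates. On $X\cap B(\bx;R)$ we have $|u-v|\le2R$. By \eqref{e:model}, the errors of the new models there are at most $\eta_f$ and $\eta_g$. Define
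\[
D=\{u\in X\cap B(\bx;R):G_v^\zeta(u)\le\eta_g\},\qquad \Phi=F_v^\zeta-\eta\ \text{ on }D.
\]
By \eqref{e:blow}, the convex set $D$ contains $C\cap B(\bx;R)$, and $\Phi\le f$ on $C\cap B(\bx;R)$. Every point of $D\cap B(\bx;\varrho)$ is admissible, so $\Phi\ge f(v)-b\eta$ at such points.

The epigraph of $\Phi$ is therefore disjoint from the open convex set
\[
\operatorname{int}B(\bx;\varrho)\times(-\infty,f(v)-b\eta).
\]
A separating hyperplane cannot be vertical, because $\bx\in D$. It is the graph of an affine function $A$ with $A\le\Phi$ on $D$ and $A\ge f(v)-b\eta$ on $B(\bx;\varrho)$. With $e=\nabla A$, the last inequality says that $A(\bx)\ge f(v)-b\eta+\varrho|e|$. This proves \eqref{e:cut}. Finding $A$ takes no further samples.

Without a functional constraint, omit all conditions on $g$ and $G$, and take $\tilde u=u$ in Step~1.
\end{proof}

\section{Algorithm and Discussion}\label{s:4}

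The algorithm for regular constraints maintains a feasible point $x$ and an auxiliary point $z\in X$. Each iteration either lowers $f(x)$ or moves $z$ by a normalized Euclidean CoMirror step. Coupling two sequences with a fixed weight and restarting is a standard route to acceleration; see \cite{AO}.

\begin{framed}
\noindent\underline{\textbf{The Feasible Accelerated CoMirror algorithm (FACM)}}
\begin{description}
\item[Initialization] Choose an integer $k\ge1$. Set $b=34+33k$, $x=z=x_0$ and $\Delta=L\Omega$.
\item[Phase] Set
\[
N=\Big\lceil\max\big\{16\chi^2,\ 4\sqrt{bH\Omega^2/\Delta}\big\}\Big\rceil,\qquad\theta=1/N,\qquad\rho=\Omega/\sqrt N.
\]
Perform the general step $3N$ times. Then halve $\Delta$ and begin a new phase.
\item[General step]\mbox{}
\begin{enumerate}
\item Interpolate at $x$ with precision $\theta\Omega/2$. Replace $z$ by its projection onto $\{u\in X:G_x^\theta(u)\le\theta\chi\gamma\}$.
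\item Set $\tilde z=z+2\theta\chi(x_0-z)$ and $\bx=x+\theta(\tilde z-x)$.
\item Compute $v$ and $e$ from Theorem~\ref{t:local}, with $\varrho=2\theta\rho$ and $R=\theta\Omega$.
\item If $f(v)\le f(x)-\theta\Delta/4$, replace $x$ by $v$. Otherwise, provided $e\ne0$, replace $z$ by $P_X(z-\rho e/|e|)$.
\end{enumerate}
\end{description}
\end{framed}

\begin{rem}\mbox{}
\begin{enumerate}[(i)]
\item The points $z$ and $\tilde z$ may be infeasible. The algorithm does not need samples there.
\item The algorithm of \cite{BHM} interpolates only active pieces, whereas ours uses the values of all pieces. Ours also needs bounds for $L$, $K_f$, $K_g$ and $\gamma$.
\item We count samples and not arithmetic operations. All subproblems are convex and involve only known models. They are second-order cone programs when $X$ is a polytope or a ball and there are finitely many pieces.
\end{enumerate}
\end{rem}

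\subsection{Convergence Analysis}

\begin{lem}\label{l:safe}
Under \textbf{A1}--\textbf{A3} and \textbf R, FACM is well defined and samples only points of $C$.
\end{lem}

\begin{proof}
Assume inductively that $x\in C$. The samples of step~1 lie in $C$ by Lemma~\ref{l:int}. By \eqref{e:model},
\[
|G_x^\theta-g_x^\theta|\le\theta K_g\Omega^2=\theta\chi\gamma\qquad\text{on }X.
\]
By \eqref{e:blow}, the set in step~1 therefore contains $C$. Condition \textbf R gives $G_x^\theta(x_0)\le\theta\chi\gamma-\gamma$. Since $2\theta\chi\le1$, convexity of the model yields $G_x^\theta(\tilde z)\le-\theta\chi\gamma$. Hence $g_x^\theta(\tilde z)\le0$, which means that $\bx\in C$.

Finally, $N\ge16\chi^2$ implies $\varrho=2\Omega N^{-3/2}\le\min\{R,\Omega/(16\chi)\}$. So Theorem~\ref{t:local} applies, and its samples and the point $v$ lie in $C$.
\end{proof}

\begin{thm}\label{t:main}
Suppose that \textbf{A1}--\textbf{A3} and \textbf R hold, and let $\chi$ and $H$ be as in \eqref{e:H}. There is a constant $c_k$, depending only on $k$, such that the point $x_n$ held by FACM after $n\ge c_k\chi^3$ iterations satisfies
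\[
g(x_n)\le0,\qquad f(x_n)-\fopt\le\frac{c_kH\Omega^2}{n^2}.
\]
These iterations use $O_k\big(n(m+n^{1/k})\big)$ samples, all of them feasible.
\end{thm}

In particular, accuracy $\eps$ takes $O_k(mn_\eps)$ samples, where $n_\eps=\chi^3+\sqrt{H\Omega^2/\eps}$, whenever $n_\eps\le m^k$.

\begin{proof}
We show that $f(x)-\fopt\le\Delta$ at the start of every phase. This is true initially. Suppose that it holds at the start of a phase, but that $f(x)-\fopt>\Delta/2$ at its end. Since $f(x)$ never increases, the latter inequality holds throughout the phase. Each replacement of $x$ lowers $f(x)$ by at least $\Delta/(4N)$, so there are fewer than $2N$ replacements.

Consider any other iteration, and let $u=x+\theta(\xopt-x)$. Then $u\in C$ and $u-\bx=\theta(\xopt-\tilde z)$, so $u\in B(\bx;R)$. The choice of $N$ gives $bH\varrho^2=4bH\Omega^2/N^3\le\theta\Delta/4$. Therefore
\[
f(u)<f(x)-\theta\Delta/2<f(v)-\theta\Delta/4\le f(v)-bH\varrho^2 .
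\]
By \eqref{e:cut}, $\innp{e,\bx-u}>\varrho|e|$. Thus $e\ne0$ and $\innp{e/|e|,\tilde z-\xopt}>2\rho$. As $|\tilde z-z|\le2\chi\Omega/N\le\rho$, we obtain
\[
\innp{e/|e|,z-\xopt}>\rho .
\]
By Lemma~\ref{l:step}, step~4 lowers $|z-\xopt|^2$ by at least $\Omega^2/N$. Step~1 never increases this quantity, because it projects onto a convex set containing $\xopt$. So there are at most $N$ iterations of this kind. The phase then has fewer than $3N$ iterations, a contradiction.

It remains to count. In phase $i=0,1,\dots$ we have $\Delta=2^{-i}L\Omega\le2^{-i}H\Omega^2$. Hence the term $16\chi^2$ determines $N$ in only $O(\log(2\chi))$ phases, which together contain $O(\chi^3)$ iterations. After that, $N$ grows geometrically. If $n\ge c_k\chi^3$ with $c_k$ large enough, the current phase therefore satisfies $N=O_k(n)$ and $n=O_k(\sqrt{H\Omega^2/\Delta})$. The second relation gives the error bound. Since $(2R/\varrho)^2=N$, an iteration uses $O(m+kN^{1/k})$ samples.
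\end{proof}

The usual level-set reduction \cite[Section~2.3]{Nes} now covers the hypotheses of \cite{BHM}.

\begin{cor}\label{c:convex}
Let $f$ and $g$ be convex, with subgradients bounded by $L$ on $X$ and representations of curvature $K$. Suppose only that $C\ne\emptyset$. For $0<\eps\le L\Omega$ and $n=\sqrt{(K\Omega^2+L\Omega)/\eps}$, an $\eps$-solution can be found deterministically with $O_k\big(n(m+n^{1/k})\log(2L\Omega/\eps)\big)$ samples in $X$.
\end{cor}

\begin{proof}
Work in the affine hull of $X$, where $X$ contains a ball $B(x_0;r)$. For a level $\tau$, apply Theorem~\ref{t:main} to $h_\tau=\max\{f-\tau,g\}$, with the constant constraint function $-1$ and $\chi=1$. This gives $x_\tau\in X$ with $h_\tau(x_\tau)\le\min_Xh_\tau+\eps/2$. Accept $\tau$ if $h_\tau(x_\tau)\le\eps/2$. Every $\tau\ge\fopt$ is accepted.

Bisect the interval $[f(x_0)-L\Omega,f(x_0)+L\Omega]$, keeping an accepted upper end and a lower end that is at most $\fopt$. When its length is at most $\eps/2$, the point attached to the upper end is an $\eps$-solution.
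\end{proof}

\subsection{Degenerate Constraints}

Without \textbf R, the function $g$ may be flat along the boundary of $C$, and its gradients need not reveal normals. We then combine Theorem~\ref{t:local} with membership tests. Part~(ii) below is essentially a consequence of \cite{LSV}, from which we take the idea of differencing across a random cube. The correction in Case~II is a control variate, as in \cite{JZ}.

\begin{thm}\label{t:deg}
Suppose that \textbf{A1}--\textbf{A3} hold. Let $K=\max\{K_f,K_g\}$ and let $k\ge1$ be an integer. A randomized algorithm finds an $\eps$-solution with probability at least $2/3$ using
\[
O_k\Big(\frac{\Omega^2}{r^2}\,n\Big(m\log\frac{mn\Omega}{r}+n^{1/k}\Big)\Big)
\]
samples in $X$, where
\begin{enumerate}[\rm(i)]
\item $n=1+K\Omega^2/\eps$ if \textbf S holds;
\item $n=1+(L\Omega/\eps)^2$ in general.
\end{enumerate}
\end{thm}

\begin{proof}
Let $b=34+33k$. Put $\varrho=\min\{\Omega,\sqrt{\eps/((b+6)K)}\}$ for (i), and $\varrho=\min\{\Omega,\eps/(2L)\}$ for (ii). Put $\alpha=\varrho/\Omega$ and $\rho=r\alpha/4$, so that $\rho\le\varrho/4$.

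Starting at $z=x_0$, the algorithm repeats the update $z\leftarrow P_X(z-\rho d)$. Some iterations record a \emph{candidate} $w\in X$ with $g(w)\le\eps$ before making any random choice. We construct $d$ so that, unless the iteration records an $\eps$-solution,
\begin{equation}\label{e:dir}
\EE|d|^2\le1\quad\text{and}\quad\innp{\EE d,z-\xopt}\ge\rho,
\end{equation}
conditionally on the past. By Lemma~\ref{l:step}, the expected number of iterations before an $\eps$-solution is recorded is then at most $\Omega^2/\rho^2=O_k(n\Omega^2/r^2)$. We run $\lceil3\Omega^2/\rho^2\rceil$ iterations and return the candidate with the least value of $f$, or $x_0$ if there is none. Markov's inequality gives the success probability.

Each iteration first samples $y=x_0+(z-x_0)/(1+\alpha)$. Note that $|y-z|\le\varrho$.

\medskip\noindent\textbf{Case I:} $y\notin C$. The gauge $p(x)=\inf\{s>0:x_0+(x-x_0)/s\in C\}$ is convex and $(1/r)$-Lipschitz. We have $p(z)>1+\alpha$ and $p(\xopt)\le1$. Let $\bar p(x)$ be the average of $p$ over the cube of side $r\alpha/(2\sqrt m)$ centred at $x$. Then $\bar p$ is convex and $p\le\bar p\le p+\alpha/4$, so $\innp{\nabla\bar p(z),z-\xopt}\ge3\alpha/4$.

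Draw $\xi$ uniformly from the cube centred at $z$. Let $D_i$ be the difference quotient of $p$ between the ends of the chord of the cube through $\xi$ in the $i$th coordinate direction. Then $D_i$ is the conditional expectation of $\partial_ip(\xi)$ given the other coordinates. Thus $\EE D=\nabla\bar p(z)$ and $\EE|D|^2\le r^{-2}$.

Deciding whether $p(x)\le s$ takes at most one sample in $X$. Bisection therefore gives $\tilde D$ with $|\tilde D-D|\le\alpha/(4\Omega)$ from $O(m\log(m\Omega/(r\alpha)))$ samples. The vector $d=r\tilde D/2$ satisfies \eqref{e:dir}.

\medskip\noindent\textbf{Case II:} $y\in C$, in part (i). Let $Y=X\cap B(z;\varrho)$ and $\eta=K\varrho^2$. Interpolate at $z$ with precision $\varrho/2$. This gives affine models $\hat g_t(u)=g_t(z)+\innp{J_t,u-z}$, and the corresponding maximum $\hat f$ of affine models for $f$. All errors on $Y$ are at most $\eta$. Record the candidate
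\[
w\in\operatorname{argmin}\{\hat f(u):u\in Y,\ \hat g_t(u)\le(b+5)\eta\text{ for all }t\}.
\]
It satisfies $g(w)\le(b+6)\eta\le\eps$.

The point $y$ satisfies the model constraints strictly. By the KKT conditions, there are $\mu\in(0,1]$ and a finitely supported probability vector $\pi$ on $\{t:\hat g_t(w)=(b+5)\eta\}$ such that $w$ minimizes $\mu\hat f+(1-\mu)\sum_t\pi_t\hat g_t$ over $Y$. If $\mu=1$, all terms involving $\pi$ are omitted. Define the convex function
\[
q=\mu f+(1-\mu)\sum_t\pi_t\hat g_t .
\]
We can sample a representation of $q$ of curvature $K$. Apply Theorem~\ref{t:local} to $q$, without a functional constraint and with $\bx=z$ and $R=\Omega$, to obtain a vector $e$.

Suppose that $w$ is not an $\eps$-solution, so that $f(w)>\fopt+(b+5)\eta$. Then, on $Y$,
\[
q\ge\mu f(w)+(1-\mu)(b+5)\eta-2\eta\ge\mu\fopt+(b+3)\eta .
\]
Inequality \eqref{e:cut} for $q$ at $u=\xopt$ now gives
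\begin{equation}\label{e:lag}
(1-\mu)\sum_t\pi_t\hat g_t(\xopt)+\innp{e,z-\xopt}\ge3\eta+\varrho|e| .
\end{equation}

The numbers $\hat g_t(\xopt)$ may be large and positive, so $e$ needs a correction. For $t$ in the support of $\pi$ we have $g_t(y)\le0<g_t(w)$. Bisection on $[y,w]\subseteq Y$ therefore converges to a zero $p_t$ of $g_t$. By \textbf S, $g_t\le0$ on $[p_t,\xopt]$, so $\innp{\nabla g_t(p_t),\xopt-p_t}\le0$. Since also $g_t(z)\le\innp{\nabla g_t(p_t),z-p_t}+\eta/2$, we get
\[
g_t(z)+\innp{\nabla g_t(p_t),\xopt-z}\le\eta/2 .
\]
For any one $t$, bisection and Lemma~\ref{l:int} give $J_t'$ with $|J_t'-\nabla g_t(p_t)|\le\eta/(2\Omega)$, using $O(m+\log(2/\alpha))$ samples. It follows that
\begin{equation}\label{e:corr}
\hat g_t(\xopt)\le\eta+\innp{J_t'-J_t,z-\xopt},\qquad|J_t'-J_t|\le2K\varrho .
\end{equation}
Draw a single index $t$ from $\pi$, compute $J_t'$, and set
\[
d=\frac{e+(1-\mu)(J_t'-J_t)}{|e|+2K\varrho}.
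\]
Then $|d|\le1$. By \eqref{e:lag} and \eqref{e:corr}, $\innp{\EE d,z-\xopt}\ge(2\eta+\varrho|e|)/(|e|+2K\varrho)=\varrho$. This proves \eqref{e:dir}. The iteration uses $O_k(m+n^{1/k})$ samples.

\medskip\noindent\textbf{Case III:} $y\in C$, in part (ii). Record $w=y$. If it is not an $\eps$-solution, then $f(z)-\fopt>\eps-L\varrho\ge L\varrho$. Interpolating an active piece of $f$ gives a vector $J$ within $L\alpha/2$ of a subgradient at $z$. Then $d=J/(2L)$ satisfies $|d|\le1$ and $\innp{d,z-\xopt}\ge\varrho/4\ge\rho$.
\end{proof}

\section{Lower Bounds}\label{s:5}

Theorem~\ref{t:main} is optimal in high dimension, even without a constraint. By \cite[Theorem~3.5]{Wu}, a deterministic method that samples in the unit ball needs at least
\[
c\,m\min\big\{\eps^{-1/2},\,(m/\log(em))^{1/3}\big\}
\]
values to minimize every convex function with $1$-Lipschitz gradient and a minimizer in $B(0;1/2)$. Here $m$ is large, $\eps$ is small and $c>0$ is absolute. Such problems satisfy our assumptions with $g\equiv-1$ and bounded $\chi$ and $H$. For related bounds, which include randomized methods, see \cite{Dorn}.

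\subsection{Degenerate Descriptions}

We next show that both parts of Theorem~\ref{t:deg} are sharp up to logarithms. The feasible set is the epigraph of a random maximum of linear forms, in the spirit of the exact-value lower bounds for nonsmooth functions in \cite{Ker,ZZQL}. The additional task is to describe it by pieces of bounded curvature that reveal only membership and still exclude all easily found $\eps$-solutions.

Write $x=(\tau,u)\in\RR\times\RR^{m-1}$. Take $f(x)=\tau$, $x_0=(3,0)$, $r=1$, and
\[
X=[-1,4]\times B(0;1),\qquad O=(-2,5)\times\operatorname{int}B(0;2).
\]

\begin{thm}\label{t:lower}
There are absolute constants $c,\eps_0,m_0,K_0>0$ such that the following holds for $m\ge m_0$ and $0<\eps\le\eps_0$. Consider the functions $g$ with $\mathcal C^\infty$ pieces that satisfy \textbf{A1}--\textbf{A3} with $K_g=K_0$ and $g(x_0)=-1$. Suppose that a randomized method takes at most $Q$ samples in $O$.
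\begin{enumerate}[\rm(i)]
\item If it finds an $\eps$-solution with probability at least $2/3$ for every such $g$ with one piece, then $Q\ge cmn/\log(n+1)$ with $n=\min\{m,\eps^{-1}\}$.
\item If it does so for every such $g$ with two pieces, then the same bound holds with $n=\min\{m,\eps^{-2}\}$.
\end{enumerate}
\end{thm}

The instances in (i) satisfy \textbf S, since they have only one piece.

\begin{proof}
Let $\ell=m-1$. Take $N=\lfloor\min\{\ell/16,(512\eps)^{-1}\}\rfloor$ for (i), and $N=\lfloor\min\{\ell/16,(32\eps)^{-2}\}\rfloor$ for (ii). Put $a=1/(16\sqrt N)$. Then $a\ge2\eps$ in both cases, and $a^2\ge2\eps$ in (i). We assume that $Q\le10^{-5}N\ell/\ln(N+1)$ and derive a contradiction.

\emph{Step 1: the feasible set.} Draw independent vectors $w_1,\dots,w_N\sim\mathcal N(0,I/\ell)$ in $\RR^\ell$, and an independent $\xi$ uniform on $[0,a]$. Put
\[
\bar w=\frac1{\sqrt N}\sum_iw_i,\qquad v_i(x)=\innp{w_i,u}+\xi-\tau,\qquad C=\{x\in X:\max_iv_i(x)\le0\}.
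\]
Call the draw \emph{good} if the $N$ singular values of the matrix with rows $w_i$ lie in $[1/2,3/2]$. Since $N\le\ell/16$, this has probability at least $1-2e^{-\ell/32}$ \cite[Theorem~II.13]{DS}.

For a good draw, $|w_i|\le3/2$ and $|\bar w|\le3/2$. So $C$ contains all points of $X$ with $\tau\ge2$, and in particular $B(x_0;1)$. Moreover, some $u\in B(0;1)$ satisfies $\innp{w_i,u}=-8a$ for all $i$. Hence $\fopt\le-7a$.

\emph{Step 2: its descriptions.} Fix a $\mathcal C^\infty$ function $\sigma:\RR\to[0,1]$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Let $\delta=2^{-Q}a/100$, and define
\[
g_1(x)=\iota\,\sigma\Big(\sum_i\sigma\big(v_i(x)/\delta\big)\Big)-\sigma(\tau-2),\qquad
\omega(u)=\sigma\big(-16\innp{\bar w,u}-1\big).
\]
Here $\iota=\iota(\delta,N)>0$ is so small that the first term of $g_1$ has Hessian of norm at most $1$ for every good draw. For such draws, $\{x\in X:g_1(x)\le0\}=C$. Take
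\begin{align*}
g(x)&=g_1(x)+a^2\sigma(-\tau/a-2)\,(1-\omega(u))&&\text{for (i)},\\
g(x)&=\max\{g_1(x),\ -\tau-2a-\omega(u)\}&&\text{for (ii)}.
\end{align*}
On $C$ we have $\innp{\bar w,u}\le\sqrt N\tau$. Thus every point of $C$ has $\tau\ge-2a$ or $\omega(u)=1$. So the nonnegative term added in (i) vanishes on $C$, and the second piece in (ii) is nonpositive on $C$. In both cases $g$ describes $C$, we have $g(x_0)=-1$, and the curvature is bounded by an absolute constant $K_0$.

An $\eps$-solution has $\tau\le-6a$. If it also had $\omega(u)=0$, then $g(x)\ge a^2>\eps$ in (i), and $g(x)\ge4a>\eps$ in (ii). Hence, for a good draw, every $\eps$-solution satisfies
\begin{equation}\label{e:hit}
\innp{\bar w,u}<-1/16 .
\end{equation}

\emph{Step 3: an idealized run.} Fix the random seed of the method. In the \emph{idealized run}, we answer samples by the formulas above, with $\omega$ replaced by $0$ and the first term of $g_1$ replaced by $\iota\,\mathbf 1\{\max_iv_i>0\}$. It agrees with the true run unless one of its samples satisfies \eqref{e:hit} or $0<\max_iv_i<\delta$.

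Each idealized answer is determined by one bit. So all samples lie in a set of fewer than $2^Q$ points that does not depend on the draw. For each of these points, the randomness of $\xi$ makes the probability of $0<\max_iv_i<\delta$ at most $\delta/a$. The probability that this occurs for some sample is thus at most $1/100$.

\emph{Step 4: the run does not reach \eqref{e:hit}.} Condition also on $\xi$. For each sample, reveal the bits $\mathbf 1\{v_i>0\}$ in the order $i=1,2,\dots$, stopping at the first $1$ or after $N$ bits. These bits determine the idealized answer. Given any history of revealed bits, the $w_i$ are independent, and each is a Gaussian conditioned on a convex set.

Let $M$ be the conditional expectation of $\bar w$ given the history. It is a martingale starting at $0$. Revealing a bit changes the conditional law of only one $w_i$. By Lemma~\ref{l:gauss}, the conditional mean square of the increment of $M$ is at most $2/(N\ell)$ times the conditional entropy of that bit. The string revealed for one sample takes at most $N+1$ values. The chain rule for entropy therefore gives, at the end of the run,
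\[
\EE|M|^2\le\frac{2Q\ln(N+1)}{N\ell}\le2\cdot10^{-5}.
\]
By Doob's inequality, $|M|\le1/64$ throughout the run with probability at least $0.9$.

Each sample point, and the output, is determined by the preceding history and has $|u|\le2$. By Lemma~\ref{l:gauss} and conditional independence,
\[
\mathbb P\big(\innp{\bar w-M,u}<-1/32\mid\text{history}\big)\le e^{-\ell/8192}.
\]
Hence one of these points satisfies \eqref{e:hit} with probability at most $0.1+(Q+1)e^{-\ell/8192}$. Since $Q\le\ell^2$, this is at most $0.11$ for large $m$.

Altogether, the probability that the draw is good and the true run returns an $\eps$-solution is at most $0.12$. By hypothesis it is at least $\frac23(1-2e^{-\ell/32})$, a contradiction.
\end{proof}

\subsection{The Need for an Interior Ball}

For convex $g$, the theorem of \cite{BHM} needs only feasibility. If only $C$ is convex, then \textbf{A2} cannot be replaced by knowledge of a feasible point.

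\begin{prop}\label{p:exp}
Let $X=B(0;1)$, $f(\tau,u)=\tau$ and $\eps\le1/100$. Consider the $\mathcal C^\infty$ functions $g$, with curvature bounded by a suitable absolute constant, for which $C$ is convex and contains $0$. A randomized method that finds an $\eps$-solution with probability at least $2/3$ for each of them needs at least $\frac23e^{(m-1)/50}-1$ samples.
\end{prop}

\begin{proof}
Let $w$ be a uniform unit vector in $\RR^{m-1}$, and put $v=(-1,w)/\sqrt2$. With $\sigma$ as above, let
\[
g(x)=e^{-1/|x|^2}\,\sigma\big(18-20\innp{v,x}/|x|\big),\qquad g(0)=0 .
\]
This function is smooth, with Hessian bounded independently of $m$. The set $C=\{x\in X:\innp{v,x}\ge0.9|x|\}$ is convex and contains $v$, so $\fopt\le-1/\sqrt2$.

If $\innp{w,u}\le|u|/5$, then $\innp{v,x}\le0.85|x|$, and $g(x)=e^{-1/|x|^2}$. Such a point is not an $\eps$-solution, because $\tau\le\fopt+\eps$ would force $|x|\ge1/2$ and $g(x)\ge e^{-4}>\eps$. For a fixed point, the spherical cap bound gives $\mathbb P(\innp{w,u}>|u|/5)\le e^{-(m-1)/50}$. Apply a union bound to the samples and the output of the run in which every answer is $e^{-1/|x|^2}$. A method with $Q$ samples then succeeds with probability at most $(Q+1)e^{-(m-1)/50}$.
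\end{proof}

\section{Conclusion}\label{s:6}

When a convex feasible set has a nondegenerate description, the rate $O(1/\sqrt n)$ of the derivative-free CoMirror algorithm improves to $O(1/n^2)$, with feasible samples and no convexity of $g$. For degenerate descriptions, the optimal exponent of $1/\eps$ in high dimension is $1$ if the pieces define convex sets individually, and $2$ in general.

Logarithmic gaps remain between Theorems~\ref{t:deg} and~\ref{t:lower}. We have not determined the best dependence on $\chi$ or on $\Omega/r$. We also do not know whether the term $n^{1/k}$ in the cost of an iteration can be removed.

\end{document}
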